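\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title{Random Wavelet Features without Nets:\\ A Short Proof of Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform error bounds for random features are usually proved by covering the input domain with a fine net. Kumar and Chakraborty take this route for Random Wavelet Features (RWF). We give a shorter proof with no net and no covering estimate. A large error at one point forces a large error on a contracted copy of the domain, and Hoeffding's inequality bounds the expected volume of the set where the error is large. The published inequality is false as printed, and we give counterexamples. Our theorem corrects its dependence on the feature bound $B$ and its behavior on very small domains, while keeping its hypotheses and all of its numerical constants. For $B\le1$ it yields the printed inequality whenever the base of the polynomial prefactor is at least one. The same argument also gives a prefactor of degree $d$ in place of $2d$.
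\end{abstract}

\section{Introduction}

Random features replace a kernel $k$ by an inner product $\hat k(x,y)=z(x)^\top z(y)$ of $D$-dimensional vectors. Since the features are drawn once and then used at every input, one wants $\hat k$ to be close to $k$ on a whole compact set $\M\subset\mathbb{R}^d$. The quantity to control is
\begin{equation}
P_\epsilon=\Pr\Big[\sup_{x,y\in\M}|\hat k(x,y)-k(x,y)|\ge\epsilon\Big].
\end{equation}
Kumar and Chakraborty \citep{kc} introduced Random Wavelet Features (RWF) for non-stationary kernels. Their main result, Theorem~4.2 there, concerns atoms bounded by $B$ and an $L_z$-Lipschitz feature map. It asserts that for every $\epsilon>0$,
\begin{equation}\label{eq:printed}
P_\epsilon\le 2\left(\frac{4\diam(\M)L_z}{\epsilon}\right)^{2d}\exp\left(-\frac{D\epsilon^2}{8B^2}\right).
\end{equation}

This statement cannot be proved as it stands. Its right side tends to zero as $\M$ shrinks to a point, although sampling error remains. It is also inconsistent under rescaling of the features: the proof in \citep[Appendix~A.7]{kc} drops $B$ from the radius of the net, arrives at $B^4$ in the exponent, and then substitutes $B^2$. Taking \eqref{eq:printed} at $B=1$, rescaling, and keeping the base of the prefactor at least one gives the corrected statement
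\begin{equation}\label{eq:corrected}
P_\epsilon\le 2\max\left\{1,\frac{4B\diam(\M)L_z}{\epsilon}\right\}^{2d}\exp\left(-\frac{D\epsilon^2}{8B^4}\right).
\end{equation}

This paper makes three contributions. First, we replace the net by a \textbf{contraction of the domain}. In a few lines this gives a bound for all $\epsilon>0$, which implies \eqref{eq:corrected} as soon as $\epsilon\le B\diam(\M)L_z$. Second, a short calculation covers the coarser tolerances, so that \eqref{eq:corrected} holds for all $\epsilon>0$ with no loss in the constants. Third, we show that the correction is needed. For small $\epsilon$, the printed form \eqref{eq:printed} is true when $B<2$ and has counterexamples for every $B>2$.

\subsection{Related Work}

\textbf{Uniform Bounds for Random Features.}
The net argument goes back, in this setting, to Rahimi and Recht \citep{rr}, and its constants were sharpened by Sutherland and Schneider \citep{ss}. Harris \citep{harris} extended it to Lipschitz nonlinearities, and \citep{kc} applies it to wavelets. It is the simplest earlier proof that we know. Sriperumbudur and Szab\'o \citep{sz} obtain the optimal rate for Fourier features with heavier tools, namely McDiarmid's inequality, symmetrization and Dudley's entropy bound. Their rate avoids the factor $\log(1/\epsilon)$ in the sample complexity, which is present both in \citep{kc} and here.

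\textbf{Volume Arguments.}
The two ideas we combine are classical. Salem and Zygmund \citep{salem} bound the maximum of a random trigonometric polynomial by noting that it stays large on a set of known measure and then integrating; see also Kahane \citep[Chapter~6]{kahane}. Contracting a convex set towards an optimal point to obtain such a set is the device of Blum and Kalai \citep{bk} in their analysis of universal portfolios. PAC-Bayesian bounds similarly replace a union bound by an integral \citep{erven}. What we add is the use of these ideas for the RWF theorem, the recovery of its constants, and the counterexamples.

\section{Preliminaries and Background}

We recall the RWF construction and the one probabilistic inequality used in the proof.

\subsection{Random Wavelet Features}
A mother wavelet $\psi:\mathbb{R}^d\to\mathbb{R}$ generates atoms $\psi_{s,t}(x)=s^{-d/2}\psi((x-t)/s)$. Draw $(s_i,t_i)_{i=1}^D$ independently from a probability density $p$, and put
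\begin{equation}
z(x)=D^{-1/2}\big(\psi_{s_i,t_i}(x)\big)_{i=1}^D,\qquad
k(x,y)=\E_{(s,t)\sim p}\big[\psi_{s,t}(x)\psi_{s,t}(y)\big].
\end{equation}
Thus $\hat k(x,y)$ is an average of $D$ i.i.d.\ variables with mean $k(x,y)$. As in \citep{kc}, we assume that there are constants $B>0$ and $L_z$ such that, almost surely,
\begin{equation}\label{eq:assume}
|\psi_{s_i,t_i}(x)|\le B,\qquad \|z(x)-z(x')\|\le L_z\|x-x'\|\qquad\text{for all $i$ and all }x,x'\in\mathbb{R}^d.
\end{equation}
Here $B$ refers to the scales that can be sampled, as in \citep[Appendix~A.2]{kc}. We need no other property of wavelets and no separate Lipschitz assumption on $k$.

\subsection{Hoeffding's Inequality}
Let $\bar U$ be the average of $D$ i.i.d.\ variables that lie almost surely in an interval of length $w$. For $\tau>0$ and either choice of sign \citep[Theorem~2]{hoeffding},
\begin{equation}\label{eq:hoeffding}
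\Pr\big[\pm(\bar U-\E\bar U)\ge\tau\big]\le\exp(-2D\tau^2/w^2).
\end{equation}
By \eqref{eq:assume}, this applies to $\bar U=\hat k(x,y)$ with $w=2B^2$.

\section{Proposed Methodology}

The point where the error is largest depends on the sample, so \eqref{eq:hoeffding} cannot be applied there. We show that a point drawn uniformly from the domain, independently of the sample, has a known chance of seeing almost the same error.

\subsection{Contracted Copies of the Domain}
\begin{definition}[Contracted Copy]
For a nonempty compact set $\M\subset\mathbb{R}^d$, let $K=\conv(\M)\times\conv(\M)$. Let $\mu$ be the uniform probability measure on $K$, taken in its affine hull (a point mass if $K$ is a point). For $u\in K$ and $0<\lambda\le1$, set $K_{u,\lambda}=(1-\lambda)u+\lambda K$.
\end{definition}
The set $\conv(\M)$ is compact and has the same diameter as $\M$. By convexity and the scaling of Lebesgue measure,
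\begin{equation}\label{eq:volume}
K_{u,\lambda}\subset K,\qquad \mu(K_{u,\lambda})=\lambda^{\dim K}\ge\lambda^{2d}.
\end{equation}
This holds wherever $u$ lies, including on the boundary.

\subsection{Comparison with the Net Argument}
A complete net proof selects a maximal separated set, shows that it covers $\M$, and bounds its size by packing disjoint balls into a larger ball. It then forms the product net and takes a union bound over it. Here \eqref{eq:volume} and one exchange of integrals replace all of these steps. The Lipschitz estimate and Hoeffding's inequality are common to both proofs.

\section{Theoretical Analysis}

Throughout, we assume \eqref{eq:assume}, fix a nonempty compact set $\M\subset\mathbb{R}^d$ and $\epsilon>0$, and write
\begin{equation}
f=\hat k-k,\qquad R=\frac{4B\diam(\M)L_z}{\epsilon}.
\end{equation}

\subsection{From Pointwise to Uniform Error}

\begin{lemma}[Contraction]\label{lem:contract}
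For every $0<\lambda\le1$,
\begin{equation}
P_\epsilon\le\lambda^{-2d}\,\sup_{v\in K}\Pr\big[|f(v)|\ge(1-R\lambda)\epsilon\big].
\end{equation}
\end{lemma}
\noindent(Proof in Appendix~\ref{app:contract}.)

\subsection{Uniform Convergence Guarantees}

\begin{theorem}[Uniform Convergence]\label{thm:main}
For every $D\ge1$ and $\epsilon>0$, both of the following hold:
\begin{subequations}
\begin{align}
P_\epsilon&\le2\max\{1,4R\}^{d}\exp\left(-\frac{D\epsilon^2}{8B^4}\right),\label{eq:a}\\
P_\epsilon&\le2\max\{1,R\}^{2d}\exp\left(-\frac{D\epsilon^2}{8B^4}\right).\label{eq:b}
\end{align}
\end{subequations}
\end{theorem}
\noindent(Proof in Appendix~\ref{app:main}.)

Inequality \eqref{eq:b} is the corrected statement \eqref{eq:corrected}. Inequality \eqref{eq:a} comes directly from Lemma~\ref{lem:contract} and is the stronger of the two when $R>4$. For comparison, the net radius that is justified in \citep{kc} is at most $\epsilon/(8BL_z)$, so the covering estimate used there gives a prefactor of at least $2(4R)^{2d}$.

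\begin{corollary}[Validity of the Printed Bound]\label{cor:printed}
For each $B<2$ there is a constant $c_B$, depending only on $B$, such that \eqref{eq:printed} holds for all $d$ and $D$ whenever $4\diam(\M)L_z/\epsilon\ge c_B$. For $B\le1$ one may take $c_B=1$.
\end{corollary}
\noindent(Proof in Appendix~\ref{app:printed}.)

\subsection{Sample Complexity Analysis}

By \eqref{eq:a}, the uniform error is below $\epsilon$ with probability at least $1-\delta$ once
\begin{equation}
D\ge\frac{8B^4}{\epsilon^2}\left(d\log\max\left\{1,\frac{16B\diam(\M)L_z}{\epsilon}\right\}+\log\frac2\delta\right).
\end{equation}
At $B=1$, the coefficient of $\epsilon^{-2}\log(1/\epsilon)$ is half of that in \citep{kc}.

\subsection{Necessity of the Corrections}

\begin{proposition}[Failure of the Printed Bound]\label{prop:counter}
Let $d=1$. For every $B>0$ there are a smooth, compactly supported mother wavelet and a density $p$ such that $z$ and $k$ are Lipschitz, $B$ is the least almost sure bound on the atoms, and the following hold.
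\begin{enumerate}
\item For every $D$ there is an $\epsilon>0$ such that \eqref{eq:printed} fails on $\M=[0,\ell]$ for all sufficiently small $\ell>0$.
\item If $B>2$, there is a fixed interval $\M$ such that, for every sufficiently small $\epsilon>0$, \eqref{eq:printed} fails for all sufficiently large $D$.
\end{enumerate}
\end{proposition}
\noindent(Proof in Appendix~\ref{app:counter}.)

We make no claim about the printed form for small $\epsilon$ at the borderline value $B=2$. Theorem~\ref{thm:main} applies to every $B$.

\section{Conclusion}
Uniform convergence of Random Wavelet Features follows from Hoeffding's inequality and the fact that contracting a convex set by $\lambda$ multiplies its volume by a power of $\lambda$. We proved the theorem of \citep{kc} in this way, with its numerical constants, after two corrections that counterexamples show to be needed. The argument applies unchanged to any i.i.d.\ features satisfying \eqref{eq:assume}.

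\begin{thebibliography}{99}
\bibitem{kc} S.~Kumar and S.~Chakraborty. Scalable random wavelet features: Efficient non-stationary kernel approximation with convergence guarantees. In \emph{ICLR}, 2026. arXiv:2602.00987. Statements and numbering refer to the arXiv text.
\bibitem{rr} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\bibitem{ss} D.~J. Sutherland and J.~Schneider. On the error of random Fourier features. In \emph{UAI}, 2015. arXiv:1506.02785.
\bibitem{harris} K.~D. Harris. Additive function approximation in the brain. arXiv:1909.02603, 2019.
\bibitem{sz} B.~K. Sriperumbudur and Z.~Szab\'o. Optimal rates for random Fourier features. In \emph{NIPS}, 2015. arXiv:1506.02155.
\bibitem{salem} R.~Salem and A.~Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Mathematica}, 91:245--301, 1954.
\bibitem{kahane} J.-P. Kahane. \emph{Some Random Series of Functions}. Cambridge University Press, second edition, 1985.
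\bibitem{bk} A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.
\bibitem{erven} T.~van Erven. PAC-Bayes mini-tutorial: A continuous union bound. arXiv:1405.1580, 2014.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{dz} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.
\end{thebibliography}

\appendix

\section{Proof of Uniform Convergence}

\subsection{Proof of Lemma~\ref{lem:contract}}\label{app:contract}
\begin{proof}
Since $\|z(x)\|\le B$, the Cauchy--Schwarz inequality gives, almost surely,
\begin{equation}\label{eq:lip}
|\hat k(x,y)-\hat k(x',y')|\le BL_z\big(\|x-x'\|+\|y-y'\|\big).
\end{equation}
The same bound holds for $k=\E\hat k$. Hence, on $K_{u,\lambda}$, the function $f$ differs from $f(u)$ by at most $4BL_z\lambda\diam(\M)=R\lambda\epsilon$.

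On the event defining $P_\epsilon$, compactness gives $u\in\M^2$ with $|f(u)|\ge\epsilon$. Then $|f|\ge(1-R\lambda)\epsilon$ on all of $K_{u,\lambda}$. By \eqref{eq:volume} and Fubini's theorem,
\[
\lambda^{2d}P_\epsilon\le\E\,\mu\big\{v:|f(v)|\ge(1-R\lambda)\epsilon\big\}
=\int_K\Pr\big[|f(v)|\ge(1-R\lambda)\epsilon\big]\,d\mu(v).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Outline.} Step (i) proves \eqref{eq:a} for all $R$, and \eqref{eq:b} for $R\ge4$. Step (ii) serves only to obtain the exact constants of \eqref{eq:b} when $R<4$.

\paragraph{(i) The main bound.}
Take $\lambda=1/\max\{1,4R\}$ in Lemma~\ref{lem:contract} and $\tau=3\epsilon/4$ in \eqref{eq:hoeffding}. With $w=2B^2$, this gives
\begin{equation}\label{eq:raw}
P_\epsilon\le2\max\{1,4R\}^{2d}\exp\left(-\frac{9D\epsilon^2}{8w^2}\right).
\end{equation}
Since $P_\epsilon\le\sqrt{P_\epsilon}$ and $9/64\ge1/8$, inequality \eqref{eq:a} follows. If $R\ge4$, then $4R\le R^2$, and \eqref{eq:b} follows too.

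\paragraph{(ii) Coarse tolerances.}
Let $R<4$. Dividing the atoms and $L_z$ by $B$, and $\epsilon$ by $B^2$, changes neither side of \eqref{eq:b}, so take $B=1$. We may assume $\epsilon\le2$, since otherwise $P_\epsilon=0$. Then $L_z\diam(\M)=R\epsilon/4\le R/2$.

Fix $(x,y)\in K$ and put $a=\psi_{s,t}(x)$, $b=\psi_{s,t}(y)$. Almost surely $|a-b|\le R/2$. Otherwise, with positive probability, all $D$ sampled atoms would violate this bound, giving $\|z(x)-z(y)\|>R/2$ against \eqref{eq:assume}. Thus
\[
1\ge ab\ge-(a-b)^2/4\ge-R^2/16.
\]
So \eqref{eq:hoeffding} holds at every point of $K$ with $w=1+R^2/16$, and \eqref{eq:raw} holds with this $w$.

\emph{If $\sqrt2\le R<4$}, use $P_\epsilon\le P_\epsilon^{w^2/9}$ in place of the square root. This gives $P_\epsilon\le2(4R)^{2dw^2/9}e^{-D\epsilon^2/8}$, so it suffices that $(4R)^{w^2/9}\le R$. With $R=2^r$, that condition reads
\[
(1+4^r/16)^2\le\frac{9r}{r+2},\qquad \tfrac12\le r\le2.
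\]
The left side is convex and the right side is concave, so it is enough to check the endpoints: $81/64\le9/5$ and $4\le9/2$.

\emph{If $R<\sqrt2$}, let $u_-$ minimize and $u_+$ maximize $k$ on $\M^2$. These two points are deterministic. By \eqref{eq:lip}, $\hat k$ varies by at most $R\epsilon/2$ on $\M^2$, so
\[
f(u_+)-R\epsilon/2\le f(u)\le f(u_-)+R\epsilon/2\qquad(u\in\M^2).
\]
Also $1-R/2>9/32>w/4$. An error of at least $\epsilon$ therefore forces $f(u_-)\ge w\epsilon/4$ or $f(u_+)\le-w\epsilon/4$. By \eqref{eq:hoeffding}, each has probability at most $e^{-D\epsilon^2/8}$. \qed

\section{The Bound as Printed}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:printed}}\label{app:printed}
\begin{proof}
If $B\le1$, then \eqref{eq:assume} also holds with $1$ in place of $B$, and \eqref{eq:b} gives the claim. If $1<B<2$, put
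\[
\theta=\frac{2-B}{4},\qquad q=\frac{4(1-\theta)^2}{B^2}>1,\qquad c_B=(B/\theta)^{1/(q-1)}.
\]
Suppose $R_0=4\diam(\M)L_z/\epsilon\ge c_B$. Then $\lambda=\theta/R$ satisfies $1\le1/\lambda=BR_0/\theta\le R_0^q$. Lemma~\ref{lem:contract} and \eqref{eq:hoeffding} give
\[
P_\epsilon\le2R_0^{2dq}\exp\left(-\frac{qD\epsilon^2}{8B^2}\right),
\]
and $P_\epsilon\le P_\epsilon^{1/q}$ yields \eqref{eq:printed}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
\begin{proof}
Let $\varphi:\mathbb{R}\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$, and equal to $1$ on $[-\frac14,\frac14]$. Define
\[
\psi(x)=c\,\big[\varphi(x)+\varphi(x-1)-\varphi(x-2)-\varphi(x-3)\big],
\]
with $c>0$ chosen so that $\|\psi\|_{L^2}=1$. This function is smooth and compactly supported and has mean zero, so it is an admissible mother wavelet. Put $s_0=c^2/B^2$ and fix $0<\eta\le1/10$. Draw $s$ uniformly from $[s_0,(1+\eta)s_0]$ and, independently, $t$ uniformly from
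\[
[-\eta s_0,0]\cup[-(1+\eta)s_0,-s_0].
\]
The least bound on the atoms is $c/\sqrt{s_0}=B$, and \eqref{eq:assume} holds with $L_z=s_0^{-3/2}\|\psi'\|_\infty$. The kernel is Lipschitz by \eqref{eq:lip}.

The pair $(-t/s,(s_0-t)/s)$ is coordinatewise within $1/4$ of $(0,1)$ when $t$ is in the first interval, and of $(1,2)$ when $t$ is in the second. Therefore
\[
\psi_{s,t}(0)^2=c^2/s,\qquad U:=\psi_{s,t}(0)\,\psi_{s,t}(s_0)=\pm c^2/s,
\]
where the sign is fair and independent of $s$.

For the first claim, $\hat k(0,0)=D^{-1}\sum_ic^2/s_i$ is not almost surely constant. Hence $\Pr[|f(0,0)|\ge\epsilon]>0$ for some $\epsilon>0$. This probability is a lower bound for $P_\epsilon$ on every $[0,\ell]$, while the right side of \eqref{eq:printed} tends to zero with $\ell$.

For the second claim, take $\M=[0,s_0]$ and choose $\eta$ with $1+\eta<B/2$. The variable $U$ is bounded, has mean zero, and has variance $\sigma^2\ge B^4/(1+\eta)^2>4B^2$. For the average $\bar U$ of $D$ copies of such a variable, Cram\'er's theorem \citep[Section~2.2.1]{dz} states that, for $\epsilon>0$,
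\[
\lim_{D\to\infty}\frac1D\log\Pr[\bar U\ge\epsilon]=-I(\epsilon),\qquad
I(\epsilon)=\sup_{\xi\in\mathbb{R}}\big(\xi\epsilon-\log\E e^{\xi U}\big).
\]
The convex function $\log\E e^{\xi U}$ equals $\sigma^2\xi^2/2+O(|\xi|^3)$ near zero, so $I(\epsilon)/\epsilon^2\to1/(2\sigma^2)$ as $\epsilon\to0$. Thus $I(\epsilon)<\epsilon^2/(8B^2)$ for all small $\epsilon$. Since $f(0,s_0)=\bar U$ and the prefactor in \eqref{eq:printed} does not depend on $D$, that inequality fails for all large $D$.
\end{proof}

\paragraph{Example.} One instance can be checked without Cram\'er's theorem. Take $B=4$, $\eta=1/10$, $\epsilon=12$ and $\M=[0,s_0]$. With probability $2^{-D}$ all signs are positive, and then $f(0,s_0)\ge16/1.1>12$. So $P_\epsilon\ge2^{-D}$, whereas the right side of \eqref{eq:printed} is a constant multiple of $e^{-9D/8}$.

\end{document}
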